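# The Exact State Dimension of Injective Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GRED graph network summarizes a node's neighborhood by the final state of a diagonal linear RNN, so its expressiveness depends on that state determining the input sequence. Ding et al. (2024) showed that $(K+1)d$ state coordinates suffice for $K+1$ inputs in $\mathbb R^d$, and that $d$ suffice for countable features. We determine the worst-case requirement exactly. For features in an arbitrary set of packing dimension at most $\alpha$, almost every diagonal linear RNN with

$$n^*=\min\{(K+1)d,\ \lfloor 2(K+1)\alpha\rfloor+1\}$$

real state dimensions is injective. For every real $\alpha\in[0,d]$ we construct one compact feature set on which, at every length, no smaller state suffices. This lower bound also holds for nonlinear encoders, including LSTMs and transformers. As a consequence we obtain a sharp state size for a GRED layer that does not depend on the number of hops.

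## 1 Introduction

Learning on graphs often requires information from nodes many hops away. GRED (Ding et al., 2024) collects this information by pooling the nodes at each distance from a target node and passing the pooled vectors through a diagonal linear RNN. The model can use the whole neighborhood hierarchy only if the recurrence loses none of it.

The main theorem of Ding et al. gives two conditions under which suitable weights exist. A state with $d_s\ge(K+1)d$ coordinates is enough for arbitrary features in $\mathbb R^d$, and $d_s\ge d$ is enough for countable features. Features that are continuous but have low intrinsic dimension fall between these cases. The theorem also leaves open whether another architecture could use a smaller state.

We settle both questions in the worst case, for every length, ambient dimension and intrinsic dimension. Our contributions are:

- We prove that $n^*$ real dimensions suffice for almost all weights, with no regularity assumption on the feature set. If the state also has at least $K+1$ real dimensions, any simple spectrum can be prescribed.
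- We prove the matching lower bound for every real $\alpha$, against all analytic encoders and all finite networks built from standard operations. This is the main technical result.
- We show that $\lfloor N\alpha\rfloor+1$ complex state coordinates make a GRED layer injective on graphs with at most $N$ nodes, for all $K$. This is optimal when $\alpha$ is less than half the ambient dimension of the node features.

## 2 Related Work

**Memory of linear RNNs.** Orvieto et al. (2024) use Vandermonde matrices to bound the state size by the dimension of the linear span of the inputs. That dimension can be $(K+1)d$ even for a finite feature set. Charles et al. (2014; 2017) treat sparse and low-rank inputs. Their bounds carry logarithmic factors and give much stronger noise robustness than we seek here.

**Generic embeddings.** A generic *dense* linear map is injective on a compact set once its number of rows exceeds twice the box dimension (Mañé, 1981; Sauer et al., 1991), and its inverse is Hölder (Hunt & Kaloshin, 1999). The rows of an unrolled RNN are structured, so these results do not apply to it directly. Projecting each token first and then using the theorem of Ding et al. gives $(K+1)(\lfloor2\alpha\rfloor+1)$ real dimensions. For $40$ tokens and $\alpha=0.1$ this is $40$, whereas $n^*=9$.

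Finite witness theorems do handle structured measurements (Dym & Gortler, 2022; Amir et al., 2023; see also Alberti et al., 2026). They yield $2(K+1)\alpha+1$ real modes for countable unions of subanalytic sets, whose dimension is an integer. In particular, they give one mode for countable features. Andrieu & Praly (2006) prove a related result for observers with generic complex eigenvalues, using a lemma of Coron. Our Lemma A.1 adapts that argument to arbitrary sets.

**Lower bounds.** Invariance of domain gives $(K+1)\alpha$ for features on an $\alpha$-dimensional manifold. Sparse signals show that linear compressors can need the factor two (Gutman & Śpiewak, 2020). Skopenkov (2003) proved that a product of $m$ complete graphs on five vertices does not embed in $\mathbb R^{2m}$. This gives the lower bound $n^*$ for continuous encoders when $\alpha$ is a positive integer and $d>2\alpha$. Topology does not detect fractional dimension, so our proof for general $\alpha$ takes another route. It combines digit restrictions, a standard device in fractal geometry, with the greedy description of matroid bases due to Edmonds (1970).

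## 3 Architecture

We recall the model of Ding et al. and specify the encoders with which we compare it.

**Preliminaries.** We write $L=K+1$. The norm $\|\cdot\|$ is the largest modulus of an entry, and $\|\cdot\|_0$ counts nonzero entries. Hausdorff, packing and upper box dimension are denoted by $\dim_H$, $\dim_P$ and $\overline{\dim}_B$. We use the following standard facts (Falconer, 2014):

- $\dim_H\le\dim_P$, and $\dim_P\le\overline{\dim}_B$ for bounded sets.
- $\dim_H$ and $\dim_P$ are countably stable and do not increase under locally Lipschitz maps.
- $\dim_P(A\times B)\le\dim_PA+\dim_PB$ and $\dim_H(A\times\mathbb R^m)\le\dim_HA+m$.

Countable sets have packing dimension $0$, and smooth manifolds have their usual dimension.

**GRED layer.** For a target node $v$, let $M_k(v)$ be the multiset of features of the nodes at distance $k$ from $v$. The layer computes tokens $x_k=\mathrm{AGG}(M_k(v))\in\mathbb R^d$ and runs

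$$s_k=\Lambda s_{k-1}+Wx_{K-k},\qquad s_{-1}=0,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{d_s}).$$

If $w_i^\top$ is row $i$ of $W$, the final state $R(x)=s_K$ has coordinates

$$R(x)_i=w_i^\top p_x(\lambda_i),\qquad p_x(t)=\sum_{k=0}^Kx_kt^k .$$

Each *mode* $(\lambda_i,w_i)$ lies in $\mathbb F_i^{1+d}$, where $\mathbb F_i$ is $\mathbb R$ or $\mathbb C$. Put $c_i=\dim_{\mathbb R}\mathbb F_i$. The *real state dimension* is $n=\sum_ic_i$.

The *spectrum* $\zeta_1,\dots,\zeta_n$ lists $\lambda_i$ for each real mode and both $\lambda_i,\bar\lambda_i$ for each complex mode. It is *simple* if its entries are distinct. "Almost every" refers to Lebesgue measure, with the fields $\mathbb F_i$ fixed.

**Competing encoders.** Let $F:(\mathbb R^d)^L\to\mathbb R^n$. A point is *regular* if it has a neighborhood on which $F$ is $C^1$ and, for every set of tokens, the Jacobian with respect to those tokens has constant rank. Regular points form an open set. We call $F$ *tame* if the remaining points can be covered by countably many embedded $C^1$ submanifolds of positive codimension. Two large classes are tame.

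- *Real-analytic maps.* A non-regular point is a zero of some Jacobian minor that does not vanish identically. Such a zero set is covered by countably many hypersurfaces, as in the proof of Lemma A.1.
- *Maps definable in an o-minimal expansion of the real field.* By cell decomposition (van den Dries, 1998), the domain splits into finitely many $C^1$ cells such that, on each open cell, $F$ is $C^1$ and each minor vanishes everywhere or nowhere.

The real exponential field is o-minimal (Wilkie, 1996). The second class therefore contains every finite network composed of arithmetic operations, ReLU, sigmoid, tanh, softmax and layer normalization.

## 4 Expressiveness Analysis

**Theorem 4.1 (Exact state dimension).** *Let $L,d\ge1$ and $\alpha\in[0,d]$, and put*

$$n^*=\min\{Ld,\ \lfloor2L\alpha\rfloor+1\}.$$

*(a) Let $\mathcal X\subset\mathbb R^d$ be any set with $\dim_P\mathcal X\le\alpha$. For any combination of real and complex modes with $n\ge n^*$, the map $R$ is injective on $\mathcal X^L$ for almost every $(\Lambda,W)$.*

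*(b) If in addition $n\ge L$, then for every $\Lambda$ with simple spectrum, $R$ is injective on $\mathcal X^L$ for almost every $W$.*

*(c) There is a compact set $\mathcal X_\alpha\subset\mathbb R^d$, independent of $L$, with $\overline{\dim}_B\mathcal X_\alpha\le\alpha$, such that no tame map into $\mathbb R^n$ with $n<n^*$ is injective on $\mathcal X_\alpha^L$.*

Appendix A contains the proof. Zero-padded sequences are covered because adding $0$ to $\mathcal X$ does not change its dimension. Part (a) holds with probability one under any initialization with a density, such as that of the LRU (Orvieto et al., 2023).

The extra hypothesis in (b) is needed. If $n<L$, choose $v\ne0$ and let $p_z(t)=v\prod_j(t-\zeta_j)$. Then $R(z)=R(0)$ for every $W$, so the prescribed spectrum fails on a finite feature set. Some regularity beyond continuity is needed in (c). For $\alpha<1$ the compact set $\mathcal X_\alpha^L$ is totally disconnected, so it has a continuous injection into $\mathbb R$.

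Setting $n=2d_s$ gives the exact form of the theorem of Ding et al.

**Corollary 4.2.** *The least $d_s$ such that every $\mathcal X\subset\mathbb R^d$ with $\dim_P\mathcal X\le\alpha$ admits a complex diagonal linear RNN that is injective on $\mathcal X^{K+1}$ is*

$$d_s=\min\{\lceil (K+1)d/2\rceil,\ \lfloor (K+1)\alpha\rfloor+1\}.$$

The hops around a node are disjoint, so their sequence has fewer degrees of freedom than an arbitrary sequence of pooled vectors. This removes the dependence on $K$.

**Corollary 4.3 (State size of a GRED layer).** *Consider graphs with at most $N$ nodes and features in $\mathcal H\subset\mathbb R^{d_0}$, where $\dim_P\mathcal H\le\alpha$. Let $\mathrm{AGG}(M)=\sum_{h\in M}\sigma(Uh+b)\in\mathbb R^d$, with $\sigma:\mathbb R\to\mathbb R$ analytic and not a polynomial. Suppose $d,n\ge\lfloor2N\alpha\rfloor+1$. Then for almost every $(U,b)$, almost every $(\Lambda,W)$ makes the final state an injective function of $(M_0(v),\dots,M_K(v))$, for every $K$.*

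*Conversely, let $\alpha<d_0/2$ and $K\ge1$. For some compact $\mathcal H$ with $\dim_P\mathcal H\le\alpha$, every layer whose state is a tame function of the node features and determines this list has $n\ge\lfloor2N\alpha\rfloor+1$.*

*Proof.* Two distinct finite multisets are separated by $\sum_h\sigma(u^\top h+b_0)$ for some $(u,b_0)$ (Amir et al., 2023, Section 3). Fix two cardinalities at most $N$. The pairs of tuples over $\mathcal H$ that represent distinct multisets of these sizes form a set of dimension at most $2N\alpha<d$. By Lemma A.1, AGG is injective on multisets of size at most $N$ for almost every $(U,b)$.

Fix such $(U,b)$ and fix $K$. For given hop sizes, the token sequence is a smooth function of at most $N$ node features. The set of all token sequences thus has packing dimension at most $N\alpha$. Apply Lemma A.2, and take the union of the exceptional null sets over $K$.

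For the converse, take $\mathcal H=\mathcal X_\alpha\subset\mathbb R^{d_0}$ and let $F$ be the state of the center of an $N$-node star. Suppose $n\le2N\alpha$, so that $n<Nd_0$. By Lemma A.3, $F$ has a regular terminating point $a\in\mathcal H^N$ with pairwise distinct entries. Lemma A.4 gives $x\ne y$ arbitrarily close to $a$ with $F(x)=F(y)$. Sufficiently close to $a$, these tuples are not permutations of each other, so their hop lists differ. ∎

Appendix B adds two results. Under a box dimension bound, the inverse of $R$ is Hölder continuous already at $n=n^*$. Also, for every Borel feature set whose Hausdorff and packing dimensions both equal $\alpha>1$, a random RNN almost surely fails when $n<L\alpha$.

## 5 Conclusion

We determined the state dimension needed to encode sequences without loss, in the worst case over feature sets of a given dimension. A randomly initialized diagonal linear RNN attains this value, and no tame nonlinear encoder improves on it. The result concerns exact arithmetic. The Hölder exponent we prove is small, and its optimal value for diagonal recurrences remains open.

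## A Proof of Theorem 4.1

### Random eigenvalues

A polynomial $p_z$ may have multiple roots, where the usual transversality estimate fails. As in Coron's lemma, we pass to a derivative whose zero is simple.

**Lemma A.1.** *Let $f_i:\mathbb R^M\times\mathbb F_i^{q_i}\to\mathbb F_i$ be finitely many real-analytic functions, holomorphic in the second argument when $\mathbb F_i=\mathbb C$. Put $n=\sum_ic_i$. Let $Z\subset\mathbb R^M$ satisfy $\dim_HZ<n$, and assume $f_i(z,\cdot)\not\equiv0$ for all $i$ and all $z\in Z$. Then for almost every $(\theta_i)_i$, no $z\in Z$ satisfies $f_i(z,\theta_i)=0$ for all $i$.*

*Proof.* Suppose $z\in Z$ and $f_i(z,\theta_i)=0$. By analyticity, some derivative in $\theta_i$ is nonzero at this point. Take one of least order and write it as $\partial_lg$, where $g$ is $f_i$ or one of its $\theta_i$-derivatives. The point then lies in $\{g=0,\ \partial_lg\ne0\}$.

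By the implicit function theorem, this set is covered by countably many smooth graphs. Each expresses the $l$-th coordinate of $\theta_i$ as a function of $z$ and the other coordinates of $\theta_i$. In the complex case, the real $2\times2$ Jacobian is invertible because its determinant is $|\partial_lg|^2$. There are countably many choices of $(g,l)$.

Let $P=\sum_ic_iq_i$. Choosing one graph for each $i$ determines $n$ real parameters from $z$ and the other $P-n$. The exceptional parameters are therefore covered by countably many locally Lipschitz images of subsets of $Z\times\mathbb R^{P-n}$. Each image has Hausdorff dimension less than $P$ and so is null. ∎

**Lemma A.2.** *Let $S\subset(\mathbb R^d)^L$. If $n>2\dim_PS$ or $n\ge Ld$, then $R$ is injective on $S$ for almost every $(\Lambda,W)$.*

*Proof.* The set $Z=\{(x-y)/\|x-y\|:x,y\in S,\ x\ne y\}$ has Hausdorff dimension at most $\min\{2\dim_PS,\ Ld-1\}<n$. For $z\ne0$, the function $(\lambda_i,w_i)\mapsto w_i^\top p_z(\lambda_i)$ is not identically zero. Apply Lemma A.1 and the linearity of $R$. ∎

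Part (a) follows because $\dim_P\mathcal X^L\le L\alpha$.

### Prescribed eigenvalues

Fix a simple spectrum. For a set $J$ of modes, put $m=\sum_{i\in J}c_i$. Let $Z_J$ consist of the nonzero $z\in(\mathcal X-\mathcal X)^L$ for which the vector $p_z(\lambda_i)$ is zero exactly when $i\in J$.

Suppose $Z_J$ is nonempty. For $z\in Z_J$, every coordinate of $p_z$ is divisible by one fixed monic real polynomial of degree $m$. Hence $m<L$, and $z$ is a fixed linear function of its top coefficients $z_m,\dots,z_K$. Each of these lies in $\mathcal X-\mathcal X$, so

$$\dim_H\{z/\|z\|:z\in Z_J\}\le\min\{2\alpha(L-m),\ d(L-m)-1\}<\frac nL(L-m)\le n-m .$$

The strict inequality uses $n\ge n^*$, and the last one uses $n\ge L$.

The modes outside $J$ have total real dimension $n-m$. For each of them, $w_i\mapsto w_i^\top p_z(\lambda_i)$ is not identically zero. Lemma A.1 shows that for almost every $W$, the map $R$ has no zero on $Z_J$. There are finitely many sets $J$, so part (b) follows.

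### The hard feature set

Put $\delta_j=2^{-j^2}$ for $j\ge0$. A sequence of *digits* $u_j\in\delta_j\mathbb Z^d$, $j\ge1$, is *admissible* if for every $j$,

$$\|u_j\|\le j\delta_{j-1}\qquad\text{and}\qquad\sum_{i\le j}(2i-1)\|u_i\|_0\le\alpha j^2+j^{3/2}.\tag{1}$$

Let $\mathcal X_\alpha$ be the set of sums $\sum_ju_j$ of admissible sequences. A point of $\mathcal X_\alpha^L$ is *terminating* if each token has an admissible expansion with finitely many nonzero digits. Truncation preserves (1), so terminating points are dense.

If $a$ is terminating and $e$ is a coordinate vector of $(\mathbb R^d)^L$, then

$$a+\delta_je\in\mathcal X_\alpha^L\quad\text{for all large }j,\tag{2}$$

because the extra digit costs $2j-1=o(j^{3/2})$.

**Lemma A.3.** *The set $\mathcal X_\alpha$ is compact and $\overline{\dim}_B\mathcal X_\alpha\le\alpha$. If the complement of an open set $O\subset(\mathbb R^d)^L$ is covered by countably many $C^1$ submanifolds of positive codimension, then $O$ contains a terminating point of $\mathcal X_\alpha^L$.*

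*Proof.* Admissible sequences form a closed subset of a product of finite sets, and summation is continuous on it. This gives compactness.

The first $j$ digits have at most $2^{dj}$ support patterns. A nonzero entry of $u_i$ takes at most $2i\cdot2^{2i-1}$ values. By (1), the number of admissible prefixes of length $j$ is at most

$$2^{dj}(2j)^{dj}\,2^{\alpha j^2+j^{3/2}}=2^{\alpha j^2+o(j^2)}.$$

A prefix determines the sum to within $O(j\delta_j)=2^{-j^2+o(j^2)}$. Since $(j+1)^2/j^2\to1$, the dimension bound follows.

Suppose $O$ misses $\mathcal X_\alpha^L$. Each of the submanifolds is a countable union of compact sets. By Baire's theorem, one submanifold contains a nonempty relatively open subset of $\mathcal X_\alpha^L$. Choose a terminating point $a$ in that subset. By (2), the tangent space at $a$ contains every coordinate vector, which contradicts positive codimension. So $O$ meets $\mathcal X_\alpha^L$, and by density it contains a terminating point. ∎

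### Constructing a collision

We start from two distinct inputs with nearly equal states and reduce the discrepancy one scale at a time. The corrections must be shared evenly among the tokens, and between the two inputs, to respect the budget (1).

**Lemma A.4.** *Let $n\le2L\alpha$ and $n<Ld$. Let $a\in\mathcal X_\alpha^L$ be terminating and regular for $F:(\mathbb R^d)^L\to\mathbb R^n$. Then every neighborhood of $a$ contains distinct $x,y\in\mathcal X_\alpha^L$ with $F(x)=F(y)$.*

*Proof.* **Step 1: choosing the tokens.** For a set $I$ of tokens, let $r(I)$ be the rank of the Jacobian at $a$ with respect to these tokens. Choose a nonempty $I$ minimizing $\beta=r(I)/|I|$, and put $r=r(I)$. Then $\beta\le n/L$, so

$$\beta\le2\alpha,\qquad r<d|I|,\qquad r(I')\ge\beta|I'|\quad\text{for all }I'\subset I.\tag{3}$$

Freeze the tokens outside $I$ at their values in $a$, and regard $F$ as a function on $(\mathbb R^d)^I$. It has constant rank $r$ near $a$. If $r=0$, it is locally constant and (2) gives a collision.

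Otherwise, let $G$ consist of $r$ components of $F$ with independent differentials at $a$. By the constant rank theorem, $G(x)=G(y)$ implies $F(x)=F(y)$ near $a$. The matrices $DG(a)$ and $DF(a)$ have the same kernel, and hence the same column dependencies.

**Step 2: balancing the coordinates.** A *basis* is a set $B$ of $r$ scalar input coordinates whose columns in $DG(a)$ are independent. Let $b(B)\in\mathbb Z^I$ count the elements of $B$ in each token. We claim that there are bases $B_1,\dots,B_T$, with repetitions allowed, such that

$$\frac1T\sum_{t=1}^Tb(B_t)=(\beta,\dots,\beta).\tag{4}$$

Let $\omega\in\mathbb R^I$, and label the tokens $1,\dots,q$ so that $\omega_1\ge\dots\ge\omega_q$. Select independent columns greedily in this order to obtain a basis $B$. The partial sums $S_l=\sum_{k\le l}(b_k(B)-\beta)$ equal $r(\{1,\dots,l\})-\beta l$. They are nonnegative by (3), and $S_q=0$. Therefore

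$$\sum_k\omega_k(b_k(B)-\beta)=\sum_{l<q}(\omega_l-\omega_{l+1})S_l\ge0.$$

So no hyperplane strictly separates $(\beta,\dots,\beta)$ from the vectors $b(B)$, and it lies in their convex hull. All these vectors are rational, so the convex weights can be chosen rational. This proves (4).

**Step 3: successive corrections.** By the inverse function theorem, each map $x\mapsto(G(x),x_{B_t^c})$ has a Lipschitz inverse on a box around the image of $a$. Hence there are a ball $V$ around $a$ and a constant $C\ge1$ such that $G$ is $C$-Lipschitz on $V$ and the following holds. For all $x,y\in V$ and every $t$, some $h$ supported on $B_t$ satisfies

$$G(x+h)=G(y),\qquad\|h\|\le C\|G(x)-G(y)\|.\tag{5}$$

Let $j_0\ge C^2$ be large, and in particular beyond all nonzero digits of $a$. Near $a$, the level set of $G$ through $a$ is a manifold of dimension $d|I|-r\ge1$. It therefore contains a point $a+h$ with $\|h\|=\delta_{j_0-1}$.

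Round the entries of $h$ toward zero to multiples of $\delta_{j_0}$, obtaining $u$. This preserves the norm, because $\delta_{j_0-1}$ is a multiple of $\delta_{j_0}$. Put $x^{j_0}=a+u$ and $y^{j_0}=a$. Then the following holds for $j=j_0$:

$$\|G(x^j)-G(y^j)\|\le C\delta_j.\tag{6}$$

At the stages $j>j_0$, run cyclically through the $2T$ pairs consisting of a side ($x$ or $y$) and an index $t$. By (5) and (6), a correction supported on $B_t$ and of norm at most $C^2\delta_{j-1}$, applied to the chosen side, would equalize the two values of $G$. Round this correction toward zero to multiples of $\delta_j$ and add it to that side, leaving the other side unchanged. The Lipschitz bound gives (6) at stage $j$.

The corrections after stage $j_0$, rounded or not, have total norm at most $2C^2\delta_{j_0}$. This is less than $\delta_{j_0-1}$ for large $j_0$. Thus all points used stay within $2\delta_{j_0-1}$ of $a$, and so in $V$. The same estimate shows that the limits $x$ and $y$ exist and are distinct. By (6), $G(x)=G(y)$, and hence $F(x)=F(y)$.

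**Step 4: admissibility.** Fix a side and a token $k\in I$. Its new digits satisfy the first condition in (1) because $j_0\ge C^2$.

For $j>j_0$, put $m_j=b_k(B_t)$ if stage $j$ moves this side using $B_t$, and $m_j=0$ otherwise. The digit at stage $j$ has at most $m_j$ nonzero entries. By (4), the sequence $m_j$ is $2T$-periodic with mean $\beta/2\le\alpha$. The partial sums of $m_j-\beta/2$ are thus at most $2Td$ in absolute value, and summation by parts gives

$$\sum_{j_0<i\le j}(2i-1)m_i\le\alpha j^2+8Tdj.$$

The digit at stage $j_0$ costs at most $2dj_0$, and the digits of $a$ cost a constant $C_a$. Up to any stage $j\ge j_0$, the total cost is therefore at most $\alpha j^2+(8T+2)dj+C_a$. This is at most $\alpha j^2+j^{3/2}$ when $j_0$ is large. Before stage $j_0$, the digits are those of $a$. Hence $x,y\in\mathcal X_\alpha^L$. ∎

To prove part (c), note that $n<n^*$ means exactly that $n\le2L\alpha$ and $n<Ld$. By Lemma A.3, a tame map has a regular terminating point, and Lemma A.4 then gives a collision. This completes the proof of Theorem 4.1. ∎

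## B Additional Results

We first show that the inverse is quantitatively continuous at the minimal state size. The covering argument follows Hunt & Kaloshin (1999), with an added selection of scales to handle multiple roots.

**Proposition B.1.** *Let $\mathcal X$ be bounded with $\overline{\dim}_B\mathcal X\le\alpha$, and let $n\ge n^*$. There is $\gamma=\gamma(n,L,\alpha)>0$ such that, for almost every $(\Lambda,W)$, some constant $C$ satisfies*

$$\|x-y\|\le C\|R(x)-R(y)\|^\gamma\qquad\text{for all }x,y\in\mathcal X^L.$$

*Proof.* If $n\ge Ld$, Lemma A.2 makes $R$ an injective linear map on the whole space, and any $\gamma\le1$ works. Otherwise fix $D\in(2L\alpha,n)$ and an integer $A>n/(n-D)$, so that $A\ge2$. Replace $\mathcal X$ by its closure. The compact set $Z=\mathcal X^L-\mathcal X^L$ has $\varepsilon$-nets of size $O(\varepsilon^{-D})$. It suffices to treat parameters in a fixed bounded box.

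Put $g_{i,0}(z)=w_i^\top p_z(\lambda_i)$ and $g_{i,l}(z)=p_z^{(l-1)}(\lambda_i)$ for $1\le l\le L$. These are uniformly bounded linear maps of $z$. Taylor's formula gives $c>0$ with $\max_{l\ge1}\|g_{i,l}(z)\|\ge c\|z\|$ for every $i$.

For fixed $z$ and $l<L$, we claim that

$$\mathrm{vol}\{(\lambda_i,w_i):\|g_{i,l}(z)\|\le\varepsilon,\ \|g_{i,l+1}(z)\|\ge\eta\}=O\big((\varepsilon/\eta)^{c_i}\big),\tag{7}$$

uniformly in $z$. Each entry of $g_{i,l+1}$ is the derivative $q'$ of an entry $q$ of $g_{i,l}$ with respect to one scalar parameter. In that parameter, $q$ is a polynomial of degree at most $L$, so it is at most $L$-to-one unless it is constant. By the area formula, the integral of $|q'|^{c_i}$ over $\{|q|\le\varepsilon\}$ is $O(\varepsilon^{c_i})$. Fubini's theorem gives (7).

Let $E_\eta$ be the set of parameters for which some $z\in Z$ has, for every $i$, an index $l_i<L$ with $\|g_{i,l_i}(z)\|\le\eta^A$ and $\|g_{i,l_i+1}(z)\|\ge\eta$. For small $\eta$, replacing $z$ by a nearby point of an $\eta^A$-net changes these bounds to $O(\eta^A)$ and $\eta/2$. By (7),

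$$\mathrm{vol}(E_\eta)=O\big(\eta^{(A-1)n-AD}\big),$$

and the exponent is positive. By Borel–Cantelli, almost every parameter avoids $E_\eta$ for all sufficiently small $\eta$ of the form $2^{-j}$. Fix such a parameter for which $R$ is also injective on $\mathcal X^L$.

Let $z\in Z$ be small and nonzero. Choose $\eta=2^{-j}$ with $c\|z\|/2<\eta\le c\|z\|$, and put $\eta_t=\eta^{A^t}$. There are at most $nL$ numbers $\|g_{i,l}(z)\|$ with $l\ge1$. So one of the intervals $(\eta_{t+1},\eta_t)$, $0\le t\le nL$, contains none of them.

Suppose $\|R(z)\|\le\eta_{t+1}$. For every $i$, the sequence $\|g_{i,0}(z)\|,\dots,\|g_{i,L}(z)\|$ then starts at or below $\eta_{t+1}$ and reaches at least $\eta\ge\eta_t$. It must jump over the empty interval. This places the parameter in $E_{\eta_t}$, a contradiction. Hence

$$\|R(z)\|\ge(c\|z\|/2)^{A^{nL+1}}.$$

Compactness and injectivity handle those $z$ that are bounded away from zero. The claim follows with $\gamma=A^{-(nL+1)}$. ∎

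Theorem 4.1(c) concerns one feature set and all tame encoders. For random RNNs, the energy method of Kaufman (1968) gives a lower bound on every Borel feature set of dimension greater than one.

**Proposition B.2.** *Let $\mathcal X\subset\mathbb R^d$ be Borel with $\dim_H\mathcal X>\max\{1,n/L\}$, and let $\Lambda$ have simple spectrum. For almost every $W$, the map $R$ is not injective on $\mathcal X^L$.*

*Proof.* Put $m=\min\{n,L\}$ and $s=n/m<\dim_H\mathcal X$. By Frostman's lemma, some probability measure $\mu$ with compact support in $\mathcal X$ gives every ball of radius $\rho$ mass $O(\rho^{s'})$, where $s'>s$. Hence

$$\sup_{v\in\mathbb C^d}\int\|x-v\|^{-s}\,d\mu(x)<\infty.$$

Replace $\mathcal X$ by this support. Put $\nu=\mu^{\otimes L}$ and $\kappa(z)=\prod_{j=1}^n\|p_z(\zeta_j)\|^{-1}$.

On the region where $\|p_z(\zeta_j)\|$ is nondecreasing in $j$, we have

$$\kappa(z)\le\prod_{j\le m}\|p_z(\zeta_j)\|^{-s}\le C\prod_{j\le m}\|p_z[\zeta_1,\dots,\zeta_j]\|^{-s},$$

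where brackets denote divided differences. The $j$-th divided difference equals $z_{j-1}$ plus a linear combination of $z_j,\dots,z_K$. Substitute $z=x-y$ and integrate the right side over $x_0,\dots,x_{m-1}$, in that order. Each integration contributes a bounded factor. Summing over all orderings of the spectrum gives

$$\iint\kappa(x-y)\,d\nu(x)\,d\nu(y)<\infty.$$

Let $W$ have independent standard Gaussian entries over the fields $\mathbb F_i$. Then $\Pr(\|R(z)\|\le\varepsilon)\le C\varepsilon^n\kappa(z)$. For $\rho>0$ define

$$Y_\rho=\liminf_{k\to\infty}\ k^n\,(\nu\otimes\nu)\{(x,y):\|x-y\|\le\rho,\ \|R(x-y)\|\le1/k\}.$$

By Fatou's lemma, $\mathbb EY_\rho\le C\iint_{\|x-y\|\le\rho}\kappa(x-y)\,d\nu\,d\nu$. This tends to $0$ with $\rho$, since $\nu$ has no atoms. Hence $\inf_\rho Y_\rho=0$ almost surely.

Now suppose $R$ is injective on $\mathcal X^L$. By compactness, for each $\rho$ and all large $k$, the condition $\|R(x-y)\|\le1/k$ forces $\|x-y\|\le\rho$. Partition the bounded image of $R$ into $O(k^n)$ cells of diameter at most $1/k$. By Cauchy–Schwarz, two independent samples from $\nu$ land in the same cell with probability $\Omega(k^{-n})$. Thus $\inf_\rho Y_\rho>0$, which is an event of probability zero. ∎
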